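# Stochastic Methods for Non-Decomposable Risk Minimization: The Minimax Rate of Every Symmetric Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Many convex risks are not averages over examples. The structured surrogates for the F-score, spectral risks and distributionally robust risks all couple the whole training set. We show that stochastic subgradient methods do not need the risk to decompose: symmetry is enough. Consider any convex loss of the score vector that is invariant under permuting examples with the same label, with a bounded number of labels. Let ω be its modulus of continuity in the root-mean-square norm. We prove that the minimax excess risk after T random examples is ω(1/√T), up to constants, a logarithm in the argument, and a small change in the range of the scores. The lower bound holds for each loss separately and for every learner. The upper bound is attained by a one-pass method which stores no examples and uses the loss only through a subgradient oracle. Every Lipschitz loss of this kind therefore needs only Õ(1/ε²) examples. The best earlier first-order bounds that we know, with no dependence on dimension or data set size, were O(1/ε⁴) for multivariate performance scores and Õ(1/ε³) for χ²-constrained robust risks.

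**Keywords:** stochastic optimization, non-decomposable losses, multivariate performance scores, risk measures, minimax rates

## 1. Introduction

Training a predictor usually means solving a problem of the form

$$\min_w J(w):=\lambda\Omega(w)+R(w),\qquad\text{where } R(w):=\Phi\big(f_1(w),\dots,f_m(w)\big). \tag{1}$$

Here $f_i(w)$ is the score of example $i$, for instance $w^\top x_i$, and Φ is convex. If Φ is an average of $m$ separate terms, one random example gives an unbiased subgradient. Pegasos (Shalev-Shwartz et al., 2007) then solves (1) at a cost independent of $m$.

Often Φ is not an average. To optimize a performance score with cost Δ, such as one minus the F-score, Joachims (2005) uses, up to a rescaling of $w$,

$$\Phi(f)=\max_{y'\in\{\pm1\}^m}\Big[\frac1m\sum_i (y_i'-y_i)f_i+\Delta(y',y)\Big]. \tag{2}$$

In robust learning, $f_i(w)$ is the loss on example $i$, and Φ is the worst average over a set of reweightings of the data.

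The bundle method BMRM of Teo et al. (2010) handles such risks through one interface, a subgradient routine for the loss. It pays with $O(1/(\lambda\epsilon))$ full passes over the data. Teo et al. point out that the stochastic alternative is unavailable for losses such as (2). Stochastic methods have since been designed for particular families of losses, often with slower rates (see Section 4).

In this paper we determine what non-decomposability costs. All the losses above are *symmetric*: exchanging the scores of two examples with the same label leaves them unchanged. We show that for every symmetric convex loss the minimax excess risk after $T$ examples is essentially

$$\max\Big\{\Phi(v)-\Phi(u):\ u,v \text{ bounded},\ \frac1m\sum_i(u_i-v_i)^2\le \frac1T\Big\}.$$

The method that attains this rate is stochastic subgradient descent with a scalar weight on each example. The weights come from a separate module which sees only labels and scores. Changing the loss means changing its subgradient routine and one constant.

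Section 2 presents the method and its guarantees, and Section 3 its cost. Section 4 discusses earlier work, and Section 5 the limits of the result. Appendix A evaluates the rate for common losses. The longer proofs are in Appendix B.

### 1.1 Notation

The examples are split into $c$ classes $I_1,\dots,I_c$ with known proportions $p_y=|I_y|/m$. Throughout, $\Phi:\mathbb R^m\to\mathbb R$ is convex and invariant under permutations within each class.

For score vectors we use $\langle u,v\rangle=\frac1m\sum_i u_iv_i$ and the corresponding normalized norms $\|\cdot\|_p$. Subgradients of Φ refer to this inner product. The Euclidean norm of a weight vector is $|w|$. The vector $f^\downarrow$ is $f$ sorted in nonincreasing order within each class. The modulus of continuity of Φ is

$$\omega_B(r):=\max\{\Phi(v)-\Phi(u):\ u,v\in[-B,B]^m,\ \|u-v\|_2\le r\}.$$

To avoid rounding, we view score vectors as step functions on the disjoint union $U$ of the intervals $U_y=[0,p_y)$. Each example of class $y$ occupies a subinterval of $U_y$ of length $1/m$. For a bounded measurable $h$ on $U$, let $Ah\in\mathbb R^m$ be its averages over these subintervals, and put $\Phi(h):=\Phi(Ah)$. A subgradient at $Ah$ is then also a subgradient of this extension at $h$.

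## 2. Stochastic Subgradient Methods

Let $W$ be closed and convex. Projected steps $w_{t+1}=\mathrm{Proj}_W(w_t-\xi v_t)$ satisfy, for every $w^*\in W$ (Zinkevich, 2003),

$$\sum_{t=1}^T v_t^\top(w_t-w^*)\le\frac{|w_1-w^*|^2}{2\xi}+\frac\xi2\sum_{t=1}^T|v_t|^2. \tag{3}$$

We draw $i_t$ uniformly and take $v_t=g_t\nabla f_{i_t}(w_t)$, where ∇ denotes a subgradient. The problem is to choose the weight $g_t$.

### 2.1 Standard Stochastic Methods

For a decomposable loss, $g_t$ is the derivative of one term at the observed score. In general the right weight depends on the rank of that score and on the distribution of all the other scores.

One can estimate these from a minibatch of size $s$. For typical Lipschitz losses the bias is then of order $s^{-1/2}$, while $T/s$ steps leave an error of order $(s/T)^{1/2}$. Balancing the two gives $T^{-1/4}$.

### 2.2 A Stochastic Method for Symmetric Risks

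Our method does not try to estimate the current score distribution accurately. It maintains quantile thresholds whose errors cancel over time.

Fix a horizon $T$ and a score bound $B$. Put

$$n:=\frac{T}{c\log(3T)},\qquad \zeta:=\frac1{22\sqrt n},$$

and assume $n\ge c$. Choose $M>0$ such that every subgradient $a$ of Φ at a point of $[-B,B]^m$ satisfies

$$\langle a,h\rangle\le M/2\quad\text{whenever }\ \|h\|_\infty\le\sqrt n\ \text{ and }\ \|h\|_2^2\le 2c\log(3T). \tag{4}$$

A *tail* is a triple $e=(y,\sigma,j)$ with $\sigma\in\{\pm1\}$ and $1\le j\le K_y:=\lfloor\sqrt{np_y}\rfloor$. If Φ is nondecreasing, we use only $\sigma=+1$. Let $E$ be the set of tails, and define

$$\alpha_e:=j^2/n,\qquad \rho_e:=\alpha_e^{-1/2}=\sqrt n/j,\qquad \phi_e:=\sigma\rho_e\mathbf 1_{U_e}.$$

Here $U_e$ is the interval of length $\alpha_e$ at the left end of $U_y$ if $\sigma=+1$, and at the right end otherwise. Thus $\|\phi_e\|_2=1$ and $1\le\rho_e\le\sqrt n$. We also use a null tail $0$, for which every quantity indexed by $e$ is zero, except its multiplier $\mu_{t,0}$.

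The endpoints of the intervals $U_e$ cut $U$ into *cells*. For a cell $C$, put $\kappa_C:=|C|+1/n$. Since $|E|\le2\sqrt{cn}$, both $|E|+1$ and the number of cells are at most $3n$.

Algorithm 1 keeps three objects: a synthetic score function $q_t$ that is constant on cells, a distribution $\mu_t$ over tails, and thresholds $\tau_{t,e}$. The thresholds are nonincreasing in $j$ and are stored through distributions $\nu_t^{y,\sigma}$.

---

**Algorithm 1** Weights$(\Phi,B,M,T)$

Start with $q_1=0$, with $\mu_1$ uniform on $E\cup\{0\}$, and with each $\nu_1^{y,\sigma}$ uniform on $\{0,\dots,K_y\}$. For $t=1,\dots,T$, writing $e=(y,\sigma,j)$:

1. Set $\tau_{t,e}=-B+3B\sum_{k\ge j}\nu^{y,\sigma}_{t,k}$.
2. Receive a class $y_t$ and a score $s_t\in[-B,B]$. Set $b_{t,e}=1$ if $y_t=y$ and $\sigma s_t>\tau_{t,e}$, and $b_{t,e}=0$ otherwise.
3. **Output** $g_t=M\sum_{e\in E}\mu_{t,e}\,\sigma\rho_e b_{t,e}$.
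4. Set $u_{t,e}=\rho_e\big[\alpha_e\tau_{t,e}+b_{t,e}(\sigma s_t-\tau_{t,e})\big]-\langle\phi_e,q_t\rangle$. Update $\mu_{t+1,e}\propto\mu_{t,e}\exp(\zeta u_{t,e}/B)$.
5. Set $z^{y,\sigma}_{t,k}=\sum_{j\le k}\mu_{t,e}\rho_e(b_{t,e}-\alpha_e)$. Update $\nu^{y,\sigma}_{t+1,k}\propto\nu^{y,\sigma}_{t,k}\exp(\zeta z^{y,\sigma}_{t,k})$.
6. Obtain $a_t\in\partial\Phi(Aq_t)$ and set $\gamma_t=M\sum_e\mu_{t,e}\phi_e$. On each cell $C$, update
$$q_{t+1}=\mathrm{clip}_{[-B,B]}\Big(q_t-\frac{B}{M\sqrt T\,\kappa_C}\int_C(a_t-\gamma_t)\Big).$$

---

The full method passes the class of $i_t$ and the score $s_t=f_{i_t}(w_t)$ to Algorithm 1. It takes a projected step along $g_t\nabla f_{i_t}(w_t)$, and finally returns $\bar w=\frac1T\sum_t w_t$.

### 2.3 A Dual Description

The tails serve as constraints that tie the real scores to the synthetic ones, and $\mu_t$ holds their multipliers. Define $S_e(f):=\langle\phi_e,f^\downarrow\rangle$. We first recall the formula of Rockafellar and Uryasev (2000).

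**Lemma 1** *For $e=(y,\sigma,j)$,*

$$S_e(f)=\rho_e\min_\tau\Big[\alpha_e\tau+\frac1m\sum_{i\in I_y}(\sigma f_i-\tau)_+\Big].$$

*In particular, $S_e$ is convex. One minimizer is $\tau_e(f)$, the $\lceil m\alpha_e\rceil$-th largest of the numbers $\sigma f_i$, $i\in I_y$. It is nonincreasing in $j$.*

**Proof** Integrating $\sigma f^\downarrow\le\tau+(\sigma f^\downarrow-\tau)_+$ over $U_e$, and extending the last integral to $U_y$, gives one inequality. At $\tau=\tau_e(f)$ both steps are equalities. ∎

The next lemma shows that these few constraints control an arbitrary symmetric loss.

**Lemma 2** *Assume (4). For all $f\in[-B,B]^m$ and $q:U\to[-B,B]$,*

$$\Phi(f)\le\Phi(q)+\frac M2\max_{e\in E\cup\{0\}}\big[S_e(f)-\langle\phi_e,q\rangle\big]+\frac{2MB}{\sqrt n}.$$

**Proof** We may assume $f=f^\downarrow$. Let $a\in\partial\Phi(f)$. The Fenchel conjugate $\Phi^*$ is symmetric, so

$$\langle a^\downarrow,f\rangle\ge\langle a,f\rangle=\Phi(f)+\Phi^*(a^\downarrow).$$

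Hence $a^\downarrow$ is also a subgradient at $f$, and we may assume $a=a^\downarrow$. If Φ is nondecreasing, then $a\ge0$ and only $\sigma=+1$ occurs below.

For $z>0$, the set $U_y\cap\{\sigma a>z\}$ is an end interval of $U_y$, of some length $\beta=\beta_{y,\sigma}(z)$. We have

$$a=\sum_{y,\sigma}\sigma\int_0^\infty\mathbf 1_{U_y\cap\{\sigma a>z\}}\,dz.$$

Shorten each of these intervals to length $j^2/n$, where $j=\lfloor\sqrt{n\beta}\rfloor$. This gives a function $\hat a=\sum_e\theta_e\phi_e$ with $\theta_e\ge0$.

Put $\psi(\beta)=\min(\sqrt n\beta,\sqrt\beta)$. Treating $n\beta<1$ and $n\beta\ge1$ separately shows that $j/\sqrt n\le\psi(\beta)$ and $\beta-j^2/n\le2\psi(\beta)/\sqrt n$. Therefore

$$\sum_e\theta_e\le\Psi,\qquad\|a-\hat a\|_1\le\frac{2\Psi}{\sqrt n},\qquad\text{where }\ \Psi:=\sum_{y,\sigma}\int_0^\infty\psi(\beta_{y,\sigma}(z))\,dz.$$

Let $h=\operatorname{sign}(a)\min(\sqrt n,x^{-1/2})$. Here $x$ is the distance to the left end of $U_y$ where $a>0$, and to the right end where $a<0$. Since $\psi(\beta)\le\int_0^\beta\min(\sqrt n,x^{-1/2})\,dx$, we get $\Psi\le\langle a,h\rangle$. Moreover $\|h\|_2^2\le2c(1+\log n)\le 2c\log(3T)$, so (4) gives $\Psi\le M/2$. Finally,

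$$\Phi(f)-\Phi(q)\le\langle a,f-q\rangle\le\sum_e\theta_e\big[S_e(f)-\langle\phi_e,q\rangle\big]+2B\|a-\hat a\|_1. \qquad∎$$

### 2.4 Convergence Analysis

The first theorem says that, summed over time, the weights are as good as unbiased subgradients. It makes no assumption on how the scores are produced, and they may change arbitrarily between rounds. The proofs of all three theorems are in Appendix B.

**Theorem 3** *Assume (4) and $n\ge c$. In round $t$, let $f^t\in[-B,B]^m$ be chosen from the past, and then let $i_t$ be drawn uniformly. Give Algorithm 1 the class of $i_t$ and the score $s_t=f^t_{i_t}$. Put $\bar f=\frac1T\sum_t f^t$. For every fixed $f^*\in[-B,B]^m$, with $s_t^*=f^*_{i_t}$,*

$$\mathbf E\,\Phi(\bar f)-\Phi(f^*)\le\frac1T\sum_{t=1}^T\mathbf E\Big[g_t(s_t-s_t^*)-\frac{B}{2M\sqrt n}\,g_t^2\Big]+\frac{185MB}{\sqrt n}.$$

The negative term is essential. A threshold that is too low produces large weights too often, so we have no useful bound on the variance in a single round. The negative term cancels the last term of (3), however large it is. We obtain it by comparing the thresholds with the quantiles of $f^*$ *raised by $B/j$*.

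To state the main result, we define a *problem of scale $B$*. It consists of:

- a closed convex set $W$, in any dimension, within distance $D$ of a given point $w_1\in W$;
- functions $f_i:W\to[-B,B]$ with subgradients of norm at most $G$, where $GD\le B$.

The $f_i$ must be affine, unless Φ is nondecreasing, in which case they may be convex.

A *learner* knows Φ, $W$, $G$, $B$ and the class sizes. It sees the classes and the entire functions $f_{i_t}$ of $T$ independent uniform examples, and returns $\hat w\in W$. Let $\mathcal E_T(\Phi,B)$ be the infimum over learners of the worst value of $\mathbf E R(\hat w)-\min_W R$ over problems of scale $B$.

**Theorem 4** *For every symmetric convex Φ, all $B>0$ and $\delta\in(0,1)$, and all $T\le m/2$,*

$$\frac\delta8\;\omega_{(1-\delta)B}\Big(\frac B{\sqrt T}\Big)\ \le\ \mathcal E_T(\Phi,B)\ \le\ \frac{372}\delta\;\omega_{(1+\delta)B}\Big(\frac{2cB\log(3T)}{\sqrt T}\Big).$$

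*The lower bound holds already for affine scores. The upper bound holds for all $T$. If $n\ge c$, it is attained by the method of Section 2.2, which uses one value and one subgradient of each sampled function. Otherwise any point of $W$ attains it.*

If Φ is positively homogeneous, as coherent risk measures are, then for $\delta=1/2$ the different ranges affect only the constants. If Φ is $L$-Lipschitz in $\|\cdot\|_2$ and $c$ is fixed, then $\tilde O(L^2B^2/\epsilon^2)$ examples suffice. Up to logarithms, this is the worst-case number for a decomposable loss with the same Lipschitz constant.

**Remark 5** The upper bound has no explicit dependence on $m$, so it extends to population risks. Let $c=1$, and let Φ be a convex law-invariant functional whose modulus tends to zero with $r$. Apply the theorem to an imaginary i.i.d. training set of size $m$. The $T$ draws are distinct, hence fresh samples, except with probability at most $T^2/m$. As $m\to\infty$, the empirical score distributions of $\bar w$ and of any fixed $w$ approach their population versions in the 2-Wasserstein distance, because $\bar w$ depends on only $T$ examples. The same bound follows, up to an arbitrarily small additive term.

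We now return to the regularized problem (1). Here only the *optimal* scores need to be bounded.

**Theorem 6** *Let Φ be $L$-Lipschitz in $\|\cdot\|_1$, let $f_i(w)=w^\top x_i$ with $|x_i|\le G$, and let $\Omega(w)=\frac12|w|^2$. Suppose that the minimizer $w^*$ of $J$ satisfies $\|f(w^*)\|_\infty\le B$, and that $n\ge c$. A one-pass method that reads $T\lceil\log_2T\rceil$ examples achieves*

$$\mathbf EJ(\hat w)-J(w^*)=O\Big(\frac{cL^2G^2\log T}{\lambda T}+\frac{cLB\log T}{\sqrt T}\Big).$$

*Conversely, for $c=L=G=1$, $\lambda B\le1/4$ and every $T$, there is such a loss on which every learner with $T$ examples has worst-case error $\Omega(B/\sqrt T)$.*

The first term is the rate of Pegasos. Up to logarithms, the worst-case price of non-decomposability is thus an additional $L^2B^2/\epsilon^2$ examples.

## 3. Implementation Issues

### 3.1 Time and Memory

There are $O(\sqrt{cn})=O(\sqrt T)$ tails and cells, and the sums in Algorithm 1 are prefix sums. In dimension $d$, a round therefore costs $O(d+\sqrt T)$ operations, besides evaluating the example, projecting, and making one call to the loss oracle. The memory is $O(d+\sqrt T)$ numbers.

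### 3.2 The Loss Oracle

The oracle is called only on the synthetic vector $Aq_t$, which consists of $O(\sqrt T)$ constant runs. By symmetry, $a_t$ can be taken constant on each run. So the oracle only has to handle $O(\sqrt T)$ weighted scalars. A generic routine that ignores this structure still works, but its cost depends on $m$. An $\epsilon'$-subgradient satisfying the inequality in (4) may also be used. It adds $\epsilon'$ to the bound, through (9) below.

For the ROC loss and the average of the top scores, the weighted oracle amounts to a sort. For the F-score, fix the number $k$ of predicted positives. Then Δ is affine in the number of true positives, so the best prediction takes the top $k$ entries of two shifted sorted lists. Trying $O(\sqrt T)$ equally spaced values of $k$ gives an $O(T^{-1/2})$-subgradient in $\tilde O(\sqrt T)$ time. For linear scores on a ball, with $B$ and the class proportions fixed, the total time is $\tilde O(d/\epsilon^2+1/\epsilon^3)$.

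## 4. Related Research

Batch solvers for non-decomposable losses include those of Joachims (2005) and Teo et al. (2010). Zhang et al. (2012) reduce the number of passes for particular scores by smoothing. For linear scores, one can also minimize the risk on a stored subsample, using many passes over it. For general convex scores, empirical minimization can fail in high dimension even when Φ is the mean (Shalev-Shwartz et al., 2010).

The closest work on performance scores is by Kar et al. (2014). Their one-pass method uses a buffer and has the rate $T^{-1/4}$ of Section 2.1. Narasimhan et al. (2015) obtain single-example updates for concave and pseudo-linear functions of the two class-wise rates. Eban et al. (2017) use decomposable bounds on such rates. These methods rely on the objective being a function of a few averages.

The closest work on robust risks is by Levy et al. (2020). Using multilevel Monte Carlo, they obtain nearly optimal rates for the conditional value at risk and the χ² penalty. For the χ² constraint they leave a gap between $\epsilon^{-3}$ and $\epsilon^{-2}$, which Theorem 4 closes up to logarithms. Jia et al. (2024) give nearly optimal rates for $L_p$ risks, and Mehta et al. (2023) study spectral risks. Duchi and Namkoong (2021) and Bartl and Tangpi (2023) analyze plug-in estimators. We know of no earlier method or characterization that is nearly optimal for every symmetric convex loss.

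Several of our ingredients are known.

- Writing a law-invariant risk through tail averages goes back to Kusuoka (2001). Dentcheva and Ruszczyński (2006) use tail averages as constraints.
- Stochastic saddle-point methods are analyzed by Nemirovski et al. (2009). Huang and Haskell (2021) apply such methods to risk measures with finite-dimensional saddle representations.
- Calibration against threshold functions appears in Okoroafor et al. (2025).
- The clipping in Theorem 6 resembles a reduction of Cutkosky and Orabona (2018), and the restarts follow Hazan and Kale (2014).
- The lower bound in Theorem 4 adapts the standard argument with unseen coordinates. Donoho and Liu (1991) describe rates of functional *estimation* by a different modulus of continuity.

## 5. Discussion and Conclusion

For symmetric convex losses, a single modulus of continuity determines the minimax rate, and a one-pass first-order method nearly attains it. Two assumptions cannot simply be dropped.

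*Symmetry.* Let every example be its own class, and let $\Phi(f)=\frac1m\sum_{j\le m/2}|f_{2j}-f_{2j-1}|$, which is 1-Lipschitz. Take $f(w)=wu+(1-w)v$ on $[0,1]$, with random sign vectors $u,v$. Let one of them agree within every pair and the other disagree. The risk is $w$ or $1-w$, and the two cases look the same until both members of a pair are drawn. This takes about $\sqrt m$ examples.

*Scalar scores.* Take an even number $N\asymp\beta^{-(k-1)/2}$ of unit vectors in $\mathbb R^k$ with pairwise inner products at most $1-\beta$. List them equally often as $v_1,\dots,v_m$. Give example $i$ the vector score $wx_i$, with $w\in[0,1]$, and consider the risk

$$\max_\pi\frac1m\sum_i wx_i^\top v_{\pi(i)}-(1-\beta/4)w,$$

where π ranges over permutations and the last term is the mean of one more score coordinate. The slope is $\beta/4$ if the $x_i$ run evenly through all $N$ vectors. It is at most $-\beta/4$ if they run through a random half. The cases look the same until a vector repeats, so the error is of order at least $T^{-4/(k-1)}$. For $k\ge10$ this is slower than $T^{-1/2}$. The same obstruction is familiar from estimating transport costs (Niles-Weed and Rigollet, 2022).

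We do not know whether the logarithm in Theorem 4, or the $\sqrt T$ overhead per example, can be removed. The lower bound uses dimension of order $T$, so some losses may admit faster rates in low dimension. The method needs a valid constant $M$, and we have not tested it experimentally.

## Appendix A. Loss Functions

Table 1 bounds the modulus of common losses. For the robust risks, $\Phi(f)=\max_a\langle a,f\rangle$, where the maximum is over all $a\ge0$ of mean one that satisfy the stated constraint.

| Loss | Bound on $\omega_B(r)$ | Examples for error ε, up to logarithms |
|---|---|---|
| Contingency table score (2), any Δ | $2r$ | $B^2/\epsilon^2$ |
| Pairwise hinge loss for the ROC area | $r/\sqrt{p_+p_-}$ | $B^2/(p_+p_-\epsilon^2)$ |
| Average of the top fraction α | $r/\sqrt\alpha$ | $B^2/(\alpha\epsilon^2)$ |
| Spectral risk with weights $v$ | $\lVert v\rVert_2\,r$ | $\lVert v\rVert_2^2B^2/\epsilon^2$ |
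| Robust, $\lVert a-1\rVert_2^2\le\theta$ | $\sqrt{1+\theta}\,r$ | $(1+\theta)B^2/\epsilon^2$ |
| Robust, $\lVert a\rVert_{k/(k-1)}\le\theta$, $k>2$ | $\theta(2B)^{1-2/k}r^{2/k}$ | $(\theta B/\epsilon)^k$ |
| Robust, $\langle a,\log a\rangle\le\theta$ | $2B(1+\theta)/\log(2B/r)$ | $\exp(O((1+\theta)B/\epsilon))$ |

Table 1: Moduli for $r<2B$, and the sample sizes given by Theorem 4.

Each bound follows from $\Phi(v)-\Phi(u)\le\langle a,h\rangle$, where $a\in\partial\Phi(v)$ and $h=v-u$. In the first two rows, $|a_i|\le2$ and $|a_i|\le1/p_{y_i}$, respectively. The first five rows then follow from the Cauchy–Schwarz inequality. The sixth uses Hölder's inequality and $\|h\|_k^k\le(2B)^{k-2}r^2$. The last uses

$$\eta\langle a,h\rangle\le\theta+\log\langle1,e^{\eta|h|}\rangle\le\theta+\log\Big(1+\frac r{2B}e^{2B\eta}\Big)$$

with $e^{2B\eta}=2B/r$.

## Appendix B. Proofs

We use the standard second-order bound for exponential weights (see, e.g., Cesa-Bianchi et al., 2007).

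**Lemma 7** *Let $\pi_1$ be uniform on $N$ points, and let $\pi_{t+1,k}\propto\pi_{t,k}e^{\zeta z_{t,k}}$, where $\zeta z_{t,k}\le1$. Then*

$$\max_k\sum_t z_{t,k}\le\sum_{t,k}\pi_{t,k}z_{t,k}+\frac{\log N}\zeta+\zeta\sum_{t,k}\pi_{t,k}z_{t,k}^2.$$

**Proof** The product of the normalizing constants is at least $N^{-1}\exp(\zeta\max_k\sum_tz_{t,k})$. Bound each factor using $e^x\le1+x+x^2$ for $x\le1$, and take logarithms. ∎

### B.1 Proof of Theorem 3

Let $\mathbf E_t$ denote expectation over $i_t$ given the past, which determines $f^t,\mu_t,\tau_t,q_t$. Put

$$\ell:=\log(3T),\qquad V_t:=\sum_{e}\mu_{t,e}\rho_e^2b_{t,e},\qquad Y:=\max_{e\in E\cup\{0\}}\sum_t\mathbf E_tu_{t,e}.$$

The null tail gives $Y\ge0$, and the Cauchy–Schwarz inequality gives $g_t^2\le M^2V_t$. Every distribution in the algorithm has at most $3T$ atoms.

**Step 1: the penalty.** By Lemma 1, $\mathbf E_tu_{t,e}\ge S_e(f^t)-\langle\phi_e,q_t\rangle$. Apply Lemma 2 to $\bar f$ and $\frac1T\sum_tq_t$. Convexity of Φ and $S_e$ gives

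$$T\,\Phi(\bar f)\le\sum_t\Phi(q_t)+\frac M2Y+\frac{2MBT}{\sqrt n}. \tag{5}$$

**Step 2: the multipliers.** For $e\in E$, write $u_{t,e}=u'+u''$, where

$$u'=\rho_e\alpha_e\tau_{t,e}-\langle\phi_e,q_t\rangle,\qquad u''=\rho_eb_{t,e}(\sigma s_t-\tau_{t,e}).$$

The term $u'$ is determined by the past. Since $\tau_{t,e}\in[-B,2B]$ and $\rho_e\alpha_e=1/\rho_e$,

$$|u'|\le3B/\rho_e,\qquad0\le u''\le2B\rho_eb_{t,e}.$$

Hence $\zeta u_{t,e}/B\le5\zeta\sqrt n\le1$ and $u_{t,e}^2\le18B^2+8B^2\rho_e^2b_{t,e}$. Lemma 7 yields

$$\max_e\sum_tu_{t,e}\le\sum_{t,e}\mu_{t,e}u_{t,e}+\frac{B\ell}\zeta+\zeta B\sum_t(18+8V_t).$$

We must pass from $u_{t,e}$ to its conditional mean. Put $\eta=\zeta/B$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, together with $(u'')^2\le2B\rho_eu''$, we get

$$\mathbf E_te^{-\eta u''}\le\exp\big(-\eta(1-\zeta\rho_e)\mathbf E_tu''\big).$$

Since $\eta\zeta\rho_e|u'|\le3\zeta^2$, it follows that

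$$\mathbf E_te^{-\eta u_{t,e}}\le\exp\big(-\eta(1-\zeta\rho_e)\mathbf E_tu_{t,e}+3\zeta^2\big).$$

Thus $Z_e:=\sum_t\big[(1-\zeta\rho_e)\mathbf E_tu_{t,e}-u_{t,e}\big]$ satisfies $\mathbf Ee^{\eta Z_e}\le e^{3\zeta^2T}$. This also holds for the null tail. By Jensen's inequality,

$$\mathbf E\max_eZ_e\le\frac{B\ell}\zeta+3\zeta BT.$$

At a tail attaining $Y$ we have $Y/2\le(1-\zeta\rho_e)Y=Z_e+\sum_tu_{t,e}$. Therefore

$$\frac12\mathbf EY\le\mathbf E\sum_{t,e}\mu_{t,e}u_{t,e}+\frac{2B\ell}\zeta+\zeta B\sum_t(21+8\,\mathbf EV_t). \tag{6}$$

**Step 3: the comparators.** Let $q^*$ be the average of $f^{*\downarrow}$ on each cell. Since $\phi_e$ is constant on cells, $\langle\phi_e,q^*\rangle=S_e(f^*)$. On each class, $Aq^*$ is the image of $f^{*\downarrow}$ under a doubly stochastic matrix. Birkhoff's theorem, symmetry and convexity give $\Phi(q^*)\le\Phi(f^*)$.

Put $\tau^*_e=\tau_e(f^*)$ and $\tau_e^\circ=\tau_e^*+B/j$. Using $B/j=B\rho_e/\sqrt n$ and $\rho_e^2\alpha_e=1$, we have for $e\in E$ the identity

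$$\begin{aligned}u_{t,e}={}&\sigma\rho_eb_{t,e}(s_t-s_t^*)+\rho_e(\alpha_e-b_{t,e})(\tau_{t,e}-\tau_e^\circ)-\langle\phi_e,q_t-q^*\rangle\\&+\frac B{\sqrt n}\big(1-\rho_e^2b_{t,e}\big)+r_{t,e},\end{aligned}\tag{7}$$

where

$$r_{t,e}=\rho_e\big[\alpha_e\tau_e^*+b_{t,e}(\sigma s_t^*-\tau_e^*)\big]-S_e(f^*).$$

Now $b_{t,e}(\sigma s_t^*-\tau_e^*)\le\mathbf 1[y_t=y]\,(\sigma s_t^*-\tau_e^*)_+$. Lemma 1 therefore gives $\mathbf E_tr_{t,e}\le0$.

**Step 4: the thresholds.** Fix $(y,\sigma)$. The sequence $\tau_e^\circ$ is nonincreasing in $j$ and lies in $[-B,2B]$. So it equals $-B+3B\sum_{k\ge j}\nu_k^\circ$ for some distribution $\nu^\circ$ on $\{0,\dots,K_y\}$. Exchanging sums,

$$\sum_j\mu_{t,e}\rho_e(\alpha_e-b_{t,e})(\tau_{t,e}-\tau_e^\circ)=3B\sum_k\big(\nu_k^\circ-\nu_{t,k}^{y,\sigma}\big)z_{t,k}^{y,\sigma}.$$

We have $|z^{y,\sigma}_{t,k}|\le\sqrt n$. The Cauchy–Schwarz inequality and $(b_{t,e}-\alpha_e)^2\le b_{t,e}+\alpha_e$ give

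$$\big(z^{y,\sigma}_{t,k}\big)^2\le\sum_j\mu_{t,e}\big(1+\rho_e^2b_{t,e}\big).$$

Apply Lemma 7 to each of the at most $2c$ pairs $(y,\sigma)$ and add the results:

$$\sum_{t,e}\mu_{t,e}\rho_e(\alpha_e-b_{t,e})(\tau_{t,e}-\tau_e^\circ)\le\frac{6cB\ell}\zeta+3\zeta B\sum_t(1+V_t). \tag{8}$$

**Step 5: the synthetic scores.** Line 6 of Algorithm 1 is a projected gradient step in the norm $\|h\|_\kappa^2=\sum_C\kappa_Ch_C^2$ on functions that are constant on cells. There are at most $3n$ cells, so $\|q^*\|_\kappa\le2B$.

If $\|h\|_\kappa\le1$, then $\|h\|_2\le1$ and $\|h\|_\infty\le\sqrt n$. By (4) and $\|\gamma_t\|_2\le M$, the functional $\langle a_t-\gamma_t,\cdot\rangle$ has norm at most $2M$. Inequality (3), with step size $B/(M\sqrt T)$, gives

$$\sum_t\big[\Phi(q_t)-\Phi(f^*)-\langle\gamma_t,q_t-q^*\rangle\big]\le\sum_t\langle a_t-\gamma_t,q_t-q^*\rangle\le4MB\sqrt T. \tag{9}$$

**Step 6: summation.** Insert (6) into (5), expand $u_{t,e}$ by (7), and apply (8) and (9). With $\bar V=\frac1T\sum_t\mathbf EV_t$,

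$$\begin{aligned}\mathbf E\Phi(\bar f)-\Phi(f^*)\le{}&\frac1T\sum_t\mathbf E\,g_t(s_t-s_t^*)+MB\Big(11\zeta-\frac1{\sqrt n}\Big)\bar V\\&+MB\Big(\frac4{\sqrt T}+\frac3{\sqrt n}+24\zeta+\frac{(2+6c)\ell}{\zeta T}\Big).\end{aligned}$$

The coefficient of $\bar V$ is $-MB/(2\sqrt n)$, and $V_t\ge g_t^2/M^2$. Since $n\le T$ and $c\ell/T=1/n$, the last bracket is at most $(4+3+2+176)/\sqrt n$. ∎

### B.2 Proof of Theorem 4

**Upper bound.** Put $r=2cB\log(3T)/\sqrt T$ and $\omega=\omega_{(1+\delta)B}(r)$. If $n<c$, then $r\ge2B$, and every point of $W$ has excess risk at most ω. If $\omega=0$, then Φ is constant on the cube. So assume $n\ge c$ and $\omega>0$, and set

$$M=\frac{2\sqrt n\,\omega}{\delta B},\qquad\xi=\frac B{M\sqrt n\,G^2}.$$

To check (4), let $a\in\partial\Phi(f)$ with $f\in[-B,B]^m$, and let $h$ be as in (4). The vector $f'=f+(\delta B/\sqrt n)Ah$ satisfies $\|f'\|_\infty\le(1+\delta)B$ and $\|f'-f\|_2\le r$. Hence

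$$\frac{\delta B}{\sqrt n}\langle a,h\rangle\le\Phi(f')-\Phi(f)\le\omega,$$

as required.

Let $w^*$ minimize $R$ on $W$. Apply Theorem 3 with $f^t=f(w_t)$ and $f^*=f(w^*)$. We have

$$R(\bar w)\le\Phi(\bar f),\qquad g_t(s_t-s_t^*)\le g_t\nabla f_{i_t}(w_t)^\top(w_t-w^*).$$

For affine scores both are equalities. For convex scores they hold because Φ is nondecreasing and $g_t\ge0$. After applying (3), the terms in $g_t^2$ cancel. Since $GD\le B$ and $n\le T$,

$$\mathbf ER(\bar w)-R(w^*)\le\frac{G^2D^2M\sqrt n}{2BT}+\frac{185MB}{\sqrt n}\le\frac{186MB}{\sqrt n}=\frac{372\,\omega}\delta.$$

**Lower bound.** Now let $u,v$ attain $\omega:=\omega_{(1-\delta)B}(B/\sqrt T)$, and take $a\in\partial\Phi(v)$. Then $\langle a,v-u\rangle\ge\omega$. Define $h_i=\frac\delta4|v_i-u_i|\operatorname{sign}(a_i)$, so that

$$a_ih_i\ge0,\qquad\langle a,h\rangle\ge\frac{\delta\omega}4,\qquad\|h\|_\infty\le\frac{\delta B}2,\qquad\|h\|_2\le\frac{\delta B}{4\sqrt T}.$$

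Sort the examples by decreasing $|h_i|$. Cut them into consecutive blocks of size $k=\lfloor m/(2T)\rfloor\ge m/(4T)$, the last possibly smaller. Let $H_j$ be the largest $|h_i|$ in block $j$. Since $H_{j+1}^2$ is at most the average of $h_i^2$ over block $j$,

$$\sum_jH_j^2\le\|h\|_\infty^2+\frac mk\|h\|_2^2\le\frac{\delta^2B^2}2.$$

Let $W=\prod_j[-H_j,H_j]$, and draw independent uniform signs $\varsigma_j$. For $i$ in block $j$, put

$$f_i(w)=v_i+h_i\big(1-\varsigma_jw_j/H_j\big),$$

with $f_i=v_i$ if $H_j=0$. These functions are affine, 1-Lipschitz, and bounded by $B$ on $W$. Also, $W$ lies within distance $B$ of the origin. So this is a problem of scale $B$.

The point $(\varsigma_jH_j)_j$ has score vector $v$. Thus for every $\hat w\in W$,

$$R(\hat w)-\min_WR\ge\langle a,f(\hat w)-v\rangle=\frac1m\sum_j\ \sum_{i\in\text{block }j}a_ih_i\big(1-\varsigma_j\hat w_j/H_j\big),$$

where blocks with $H_j=0$ are omitted. Every term is nonnegative.

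The sample misses a given block with probability at least $1-Tk/m\ge1/2$. On that event $\varsigma_j$ is independent of $\hat w$, so the last factor has mean one. The expected excess risk, averaged over the signs, is therefore at least $\frac12\langle a,h\rangle\ge\delta\omega/8$. Some choice of signs attains this bound. ∎

### B.3 Proof of Theorem 6

**Upper bound.** All subgradients of Φ satisfy $\|a\|_\infty\le L$. So $M=2L\sqrt{2c\log(3T)}$ satisfies (4) for every score bound. Moreover, $w^*$ lies in the ball $W$ of radius $LG/\lambda$. Put

$$B'=\max\Big(B,\frac{4MG^2\sqrt n}{\lambda T}\Big),\qquad\xi=\frac{B'}{2M\sqrt n\,G^2}.$$

Run Algorithm 1 with bound $B'$ on the clipped scores $\tilde s_t=\mathrm{clip}_{[-B',B']}(s_t)$. Define

$$\tilde g_t=\begin{cases}\max(g_t,L)&\text{if }s_t>B',\\ \min(g_t,-L)&\text{if }s_t<-B',\\ g_t&\text{otherwise.}\end{cases}$$

Since $|s_t^*|\le B'$,

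$$g_t(\tilde s_t-s_t^*)+L|s_t-\tilde s_t|\le\tilde g_t(s_t-s_t^*),\qquad\tilde g_t^2\le g_t^2+L^2.$$

Take projected steps on $W$ along $v_t=\tilde g_tx_{i_t}+\lambda w_t$. Then $|v_t|^2\le2G^2g_t^2+4L^2G^2$.

Apply Theorem 3 to the clipped score vectors. Undoing the clipping increases the expected loss of their average by at most $\frac LT\sum_t\mathbf E|s_t-\tilde s_t|$. Convexity of the regularizer and (3) now give

$$\begin{aligned}\mathbf EJ(\bar w)-J(w^*)&\le\frac1T\sum_t\mathbf E\big[v_t^\top(w_t-w^*)-\xi G^2g_t^2\big]+\frac{185MB'}{\sqrt n}\\&\le\frac{|w_1-w^*|^2}{2\xi T}+\frac{186MB'}{\sqrt n}.\end{aligned}$$

By strong convexity and $\lambda\xi T\ge2$, the first term is at most $\frac12\big(J(w_1)-J(w^*)\big)$.

Start at $0$, where the gap is at most $L^2G^2/\lambda$. Make $\lceil\log_2T\rceil$ runs, each starting from the output of the previous one. The final expected gap is at most

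$$\frac{L^2G^2}{\lambda T}+372\Big(\frac{MB}{\sqrt n}+\frac{4M^2G^2}{\lambda T}\Big),$$

which is the stated bound.

**Lower bound.** Let $\beta=1/(4\lceil\sqrt T\rceil)$, let $m$ be a multiple of $1/\beta$, and put $\Phi(f)=\big|\frac1m\sum_if_i-B/2\big|$. Let $x_i\in\{0,1\}$, with a fraction $p\in\{\frac12,\frac12+\beta\}$ of ones. Then

$$J(w)=\frac\lambda2w^2+\Big|pw-\frac B2\Big|.$$

Put $w^*=B/(2p)\le B$. Since $\lambda B\le1/4$,

$$J(w)-J(w^*)\ge(p-\lambda w^*)\,|w-w^*|\ge\frac14|w-w^*|.$$

The two minimizers are at least $B\beta$ apart. The two laws of the sample have relative entropy at most $4\beta^2T\le1/4$, and hence total variation distance below $1/2$. So in one of the two cases $\mathbf E|\hat w-w^*|\ge B\beta/4$, and the expected gap is at least $B\beta/16$. ∎
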